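\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\ios}{\mathit{ios}}
\newcommand{\FICE}{\mathrm{FICE}}

\title{\bf A short proof of the bounds for the feasible-infection causal effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of an antibiotic on later resistant infection is hard to measure when patients can die before being infected. Zehavi, Obolski, Chowers and Nevo defined the feasible-infection causal effect (FICE) for this setting and bounded it under two order-preservation assumptions. Their proof uses four lemmas and a separate argument for each assumption. We give one proof of a few lines for both results. It intersects a single chain of nested events with one event and with its complement, which bounds the numerator and the denominator of the FICE at the same time. The same inequalities give the bounds without order preservation, on the risk-ratio scale, and for time-varying subpopulations. They also give a lower bound that is never worse than the original one and is higher in the motivating example. For completeness, we include the identification result under frailty assumptions, where we follow the original argument.
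\end{abstract}

\section{Introduction}
\label{Sec:intro}

An antibiotic may affect both a patient's survival and the risk of a later resistant infection. Death prevents infection, but infection does not prevent death, so the two event times are semi-competing risks. A treatment can therefore appear to cause infections only because it keeps more patients alive.

Principal stratification \citep{frangakis2002} addresses this problem by comparing treatments within a subpopulation defined by the potential outcomes under both. For outcomes truncated by death, \citet{zhang2003} bounded the effect among the always-survivors. For semi-competing risks, \citet{nevo2022} derived bounds under an order-preservation (ORP) assumption and identification formulas under a frailty model. \citet{zehavi2025}, henceforth ZOCN, introduced the larger infected-or-survivors stratum and called the effect within it the feasible-infection causal effect (FICE). Their main result consists of bounds for the FICE under two ORP-type assumptions (their Propositions 1 and 2), complemented by a frailty-based formula (their Proposition 3).

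In this paper, we give a simpler proof of the bounds, under the same assumptions. Under the active treatment, the patients infected by a given time are a subset of those who are infected or survive. We write down this inclusion twice: among the patients who would be infected or survive under the comparator, and among the rest. This gives two rows of inequalities. One column bounds the numerator of the FICE and the next bounds its denominator. The ORP-type assumptions enter only afterwards. In particular, the longest part of the original proof, a calculation of bounds for the stratum proportion through patient types, is not needed.

Section \ref{Sec:Setup} sets up the problem and reviews the existing proofs. Section \ref{Sec:Identification} states the results, Section \ref{Sec:Application} revisits the antibiotic example, and Section \ref{Sec:Discussion} concludes. The proofs are in the Appendix and rely on no result from the papers cited.

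\section{Setup and causal estimands}
\label{Sec:Setup}

\subsection{Notations}

Let $A\in\{0,1\}$ be the treatment and $\bX$ the baseline covariates. Write $T_1(a)$ and $T_2(a)$ for the potential infection and death times under treatment $a$, with $T_1(a)=\infty$ if no infection occurs. Follow-up lasts one year, and we fix $0\le t\le r\le1$ throughout. On the sample space $\Omega$, define the events
\[
J_a=\{T_1(a)\le t\},\qquad
\ios(a)=\{T_1(a)\le r\}\cup\{T_2(a)>r\}.
\]
The \emph{infected-or-survivors} stratum is $\ios=\ios(0)\cap\ios(1)$. Put $\pi=\Pr(\ios)$ and $x_a=\Pr(J_a\cap\ios)$. The estimand is
\begin{equation}
\label{Eq:FICE}
\FICE(t)=\Pr(J_1\mid\ios)-\Pr(J_0\mid\ios)=\frac{x_1-x_0}{\pi},
\end{equation}
and its risk-ratio version is $x_1/x_0$. For these to be defined, we take $\pi>0$, and $x_0>0$ when discussing the ratio. The case $r=1$ is that of the main text of ZOCN, and general $r$ gives their time-varying subpopulations.

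For the realized times $T_1,T_2$ and a condition $\mathcal Q$, write
\[
F_{1|\mathcal Q}(t)=\Pr(T_1\le t\mid\mathcal Q),\qquad
\Psi_{\mathcal Q}=\Pr(\{T_1\le r\}\cup\{T_2>r\}\mid\mathcal Q).
\]
\emph{Consistency} means that $T_j=T_j(A)$ for $j=1,2$. \emph{Conditional exchangeability} (CE) means that $A\indep\{T_1(a),T_2(a)\}\mid\bX$ for $a=0,1$. As in ZOCN, conditioning on $(A=a,\bX)$ presupposes $0<\Pr(A=1\mid\bX)<1$. Under these conditions, $\{T_1(a),T_2(a)\}$ given $\bX$ has the law of $(T_1,T_2)$ given $(A=a,\bX)$. Averaging over $\bX$ identifies
\begin{align*}
f_a&:=\Pr(J_a)=E_{\bX}[F_{1|A=a,\bX}(t)],\\
p_a&:=\Pr(\ios(a))=E_{\bX}[\Psi_{A=a,\bX}],\\
q&:=\Pr(T_1(0)\le r)=E_{\bX}[F_{1|A=0,\bX}(r)].
\end{align*}
One of the bounds of ZOCN also involves $d:=E_{\bX}[\Pr(T_1\le r,T_2\le r\mid A=0,\bX)]$. We will use only that $d\ge0$.

\subsection{Existing approaches}

ZOCN, building on \citet{nevo2022}, treat the numerator and the denominator of \eqref{Eq:FICE} separately. They rewrite the numerator (Lemma A1) and bound it by the inequalities of \citet{frechet1935} for an intersection of two events (Lemma A3). They then analyze $\pi$ once for each ORP-type assumption (Lemmas A4 and A5). Under the weaker assumption, they express $\pi$ as $p_0$ minus the proportion of one of sixteen patient types. They bound this proportion from each side, using a different description of the type for each, and simplify with two inclusion--exclusion identities. Bounds for $\pi$ without ORP are derived afterwards (Lemma A6), and ZOCN remark that the resulting upper bound is at least as tight. We make use of that observation.

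A second route is to regard membership in $\ios(a)$ as survival and apply the mixture, or trimming, argument for truncation by death \citep{horowitz1995,zhang2003,lee2009}. The shortest version we know is that of \citet[Theorem 26.1]{ding2023}. It identifies the stratum proportions, writes the risk among treated survivors as a mixture over two strata, and solves for one component. It requires monotonicity, so it covers only the stronger of the two assumptions below. Without monotonicity, one first bounds $\pi$, then trims each arm for every candidate value of $\pi$, and then optimizes \citep{imai2008,huber2015,semenova2026}.

Our individual inequalities are classical. Each inner column of display \eqref{Eq:chain}, taken with the outer ones, is the usual proof of the Fr\'echet inequalities. The comparison between the two inner columns is the mixture bound with its denominators cleared. Our contribution is to obtain all of them from one chain of inclusions, and to observe that this chain suffices for all the bounds of ZOCN.

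\section{Identification of the FICE}
\label{Sec:Identification}

\subsection{Bounds under ORP-type assumptions}

The two assumptions of ZOCN can be written as inclusions of events.

\begin{assumption}[ios-ORP]
$\ios(0)\subseteq\ios(1)$.
\end{assumption}

\begin{assumption}[weak-ORP]
$\{T_1(0)\le r\}\subseteq\ios(1)$.
\end{assumption}

\noindent The first implies the second, because $\{T_1(0)\le r\}\subseteq\ios(0)$. For $a=0,1$, let
\[
l_a=\max\{0,\,f_a+p_{1-a}-1\},\qquad u_a=\min\{f_a,\,p_{1-a}\}.
\]
In the bounds, $c/0$ is read as $-\infty$, $0$ or $+\infty$ when $c$ is negative, zero or positive, respectively. The next two statements are Propositions 1 and 2 of ZOCN, together with their results for $\pi$.

\begin{proposition}
\label{Prop:ios}
Suppose that consistency, CE and ios-ORP hold. Then $\pi=p_0$ and
\[
\frac{l_1-f_0}{p_0}\le\FICE(t)\le\frac{u_1-f_0}{p_0}.
\]
\end{proposition}

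\begin{proposition}
\label{Prop:weak}
Suppose that consistency, CE and weak-ORP hold, and let
\[
L=\max\{q,\,p_0+p_1-1\},\qquad U=\min\{p_0,\,p_1+d\}.
\]
Then $L\le\pi\le U$ and
\[
\min_{s\in\{L,U\}}\frac{l_1-f_0}{s}\le\FICE(t)\le\max_{s\in\{L,U\}}\frac{u_1-f_0}{s}.
\]
\end{proposition}

To match the original formulas, note that $l_1/p_0=\max\{0,1-(1-f_1)/p_0\}$ and $u_1/p_0=\min\{1,f_1/p_0\}$. The numerators $l_1-f_0$ and $u_1-f_0$ are the quantities $\tilde l(t)$ and $\tilde u(t)$ of ZOCN. Their indicator functions select, by the sign of the numerator, the value of $s$ that attains the minimum or the maximum. Both propositions are proved in Appendix \ref{App:main}. Appendix \ref{App:other} gives the bounds without ORP and on the risk-ratio scale.

The proof also yields the following improvement of the lower bounds.

\begin{proposition}
\label{Prop:improved}
Let $s=p_0$ in the setting of Proposition \ref{Prop:ios}, or let $s=L$ in the setting of Proposition \ref{Prop:weak} with $L>0$. Put $m=\max\{0,\,f_1+s-p_1\}$. Then $m\ge l_1$ and
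\[
\FICE(t)\ge\frac{m-f_0}{s},\qquad \frac{x_1}{x_0}\ge\frac{m}{f_0}.
\]
\end{proposition}

\noindent Under ios-ORP, this is the lower bound of \citet{zhang2003}, with membership in $\ios(a)$ in the role of survival.

\subsection{Identification under frailty assumptions}

The second approach of ZOCN, which originates in \citet{nevo2022}, links the two treatment worlds through a latent variable.

\begin{assumption}
\label{As:frailty}
There is a pair of positive random variables $\bgamma=(\gamma_0,\gamma_1)$ with the following properties.
\begin{enumerate}
\item[(i)] $A\indep\{T_1(a),T_2(a),\gamma_a\}\mid\bX$ for $a=0,1$.
\item[(ii)] Given $(\bX,\bgamma)$, the pairs $\{T_1(a),T_2(a)\}$, $a=0,1$, are independent, and the law of pair $a$ depends only on $(\bX,\gamma_a)$.
\item[(iii)] $\bgamma\indep\bX$.
\item[(iv)] Given $(A=a,\bX,\bgamma)$, the hazards of infection, infection-free death and death after infection are $\gamma_a\lambda'_{01}$, $\gamma_a\lambda'_{02}$ and $\gamma_a\lambda'_{12}$, where the functions $\lambda'_{jk}$ do not involve $\bgamma$.
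\item[(v)] The law of $\bgamma$ is determined by parameters identifiable from the observed data and by a cross-world correlation $\rho$ that the analyst specifies.
\end{enumerate}
\end{assumption}

\begin{proposition}
\label{Prop:frailty}
Suppose that consistency and Assumption \ref{As:frailty} hold. For given $\rho$, the FICE is identified on both scales through
\begin{align*}
x_a&=E_{\bX}E_{\bgamma}\big[F_{1|A=a,\bX,\gamma_a}(t)\,\Psi_{A=1-a,\bX,\gamma_{1-a}}\big],\qquad a=0,1,\\
\pi&=E_{\bX}E_{\bgamma}\big[\Psi_{A=0,\bX,\gamma_0}\,\Psi_{A=1,\bX,\gamma_1}\big].
\end{align*}
\end{proposition}

\noindent Substituting into \eqref{Eq:FICE} gives Proposition 3 of ZOCN. Their proof is already a single conditioning step. We restate it in Appendix \ref{App:frailty} and claim no new idea for it.

\section{Application to the motivating example}
\label{Sec:Application}

ZOCN compared cefuroxime ($A=1$) with amoxicillin-clavulanate ($A=0$). They estimated $p_0$ and $p_1$ to be $0.815$ and $0.876$. At $t=r=1$ and under ios-ORP, they reported the bounds $[-8.3\%,2.2\%]$ for the risk difference and $[0,1.27]$ for the risk ratio. These figures correspond to $f_0/p_0\approx0.083$ and $f_1/p_0\approx0.105$.

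In Proposition \ref{Prop:improved} we then have $m/p_0\approx0.105-0.061/0.815\approx0.030$. The bounds become approximately $[-5.3\%,2.2\%]$ and $[0.36,1.27]$. This calculation uses rounded published estimates and ignores sampling error. Both intervals still contain the null value.

\section{Discussion}
\label{Sec:Discussion}

We derived the FICE bounds from one chain of inclusions, using only that probability is monotone and additive. The original proof is also elementary, so the gain lies in the steps removed. There are no patient types, no inclusion--exclusion identities, and no separate analysis of the stratum proportion. Unlike the mixture argument, the proof needs neither monotonicity nor a preliminary determination of the mixing weights.

The proof also shows what each assumption contributes. Weak-ORP gives $x_0=f_0$ and $\pi\ge q$, and ios-ORP adds $\pi=p_0$. The term $d$ plays no role, so Proposition \ref{Prop:weak} remains true with $U=\min\{p_0,p_1\}$.

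We make no claim of sharpness. The bounds depend on the covariates only through averages, and working within covariate levels can narrow bounds of this kind \citep{lee2009,long2013,semenova2026}.

\begin{thebibliography}{99}

\bibitem[Ding(2023)]{ding2023}
Ding, P. (2023). \emph{A First Course in Causal Inference}. arXiv:2305.18793.

\bibitem[Frangakis and Rubin(2002)]{frangakis2002}
Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. \emph{Biometrics} 58, 21--29.

\bibitem[Fr\'echet(1935)]{frechet1935}
Fr\'echet, M. (1935). G\'en\'eralisation du th\'eor\`eme des probabilit\'es totales. \emph{Fundamenta Mathematicae} 25, 379--387.

\bibitem[Horowitz and Manski(1995)]{horowitz1995}
Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.

\bibitem[Huber and Mellace(2015)]{huber2015}
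Huber, M. and Mellace, G. (2015). Sharp bounds on causal effects under sample selection. \emph{Oxford Bulletin of Economics and Statistics} 77, 129--151.

\bibitem[Imai(2008)]{imai2008}
Imai, K. (2008). Sharp bounds on the causal effects in randomized experiments with ``truncation-by-death''. \emph{Statistics \& Probability Letters} 78, 144--149.

\bibitem[Lee(2009)]{lee2009}
Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76, 1071--1102.

\bibitem[Long and Hudgens(2013)]{long2013}
Long, D. M. and Hudgens, M. G. (2013). Sharpening bounds on principal effects with covariates. \emph{Biometrics} 69, 812--819.

\bibitem[Nevo and Gorfine(2022)]{nevo2022}
Nevo, D. and Gorfine, M. (2022). Causal inference for semi-competing risks data. \emph{Biostatistics} 23, 1115--1132.

\bibitem[Semenova et~al.(2026)]{semenova2026}
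Semenova, V., Khandamiryan, G. and Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.

\bibitem[Zehavi et~al.(2025)]{zehavi2025}
Zehavi, T., Obolski, U., Chowers, M. and Nevo, D. (2025). Causal effects on non-terminal event time with application to antibiotic usage and future resistance. arXiv:2506.09624.

\bibitem[Zhang and Rubin(2003)]{zhang2003}
Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{Journal of Educational and Behavioral Statistics} 28, 353--368.

\end{thebibliography}

\appendix
\setcounter{equation}{0}
\setcounter{proposition}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theproposition}{A\arabic{proposition}}

\section*{Appendix}

\section{FICE identification}

\subsection{Results under ios-ORP and weak-ORP (Propositions \ref{Prop:ios} and \ref{Prop:weak})}
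\label{App:main}

\begin{proof}
Since $t\le r$, we have $\varnothing\subseteq J_1\subseteq\ios(1)\subseteq\Omega$. Intersect this chain with $\ios(0)$, and separately with the complement of $\ios(0)$, and take probabilities:
\begin{equation}
\label{Eq:chain}
\begin{array}{ccccccc}
0&\le&x_1&\le&\pi&\le&p_0,\\[0.4ex]
0&\le&f_1-x_1&\le&p_1-\pi&\le&1-p_0.
\end{array}
\end{equation}
Comparing each inner column with the two outer ones gives
\begin{equation}
\label{Eq:read}
l_1\le x_1\le u_1,\qquad p_0+p_1-1\le\pi\le\min\{p_0,p_1\}.
\end{equation}
Under either assumption $J_0\subseteq\{T_1(0)\le r\}\subseteq\ios$, so $x_0=f_0$ and $\pi\ge q$. Hence $L\le\pi\le U$ and, by \eqref{Eq:FICE},
\[
\frac{l_1-f_0}{\pi}\le\FICE(t)\le\frac{u_1-f_0}{\pi}.
\]
Each of the two fractions is monotone in $\pi$, which proves Proposition \ref{Prop:weak}. Under ios-ORP we have $\ios=\ios(0)$, so $\pi=p_0$, which proves Proposition \ref{Prop:ios}.
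\end{proof}

\subsection{Results without ORP-type assumptions and on the risk-ratio scale}
\label{App:other}

The following statement collects Lemma A6 and Propositions A1--A3 of ZOCN.

\begin{proposition}
Suppose that consistency and CE hold. Let $L'=\max\{0,p_0+p_1-1\}$ and $U'=\min\{p_0,p_1\}$. Then $L'\le\pi\le U'$,
\[
\min_{s\in\{L',U'\}}\frac{l_1-u_0}{s}\le\FICE(t)\le\max_{s\in\{L',U'\}}\frac{u_1-l_0}{s},
\qquad
\frac{l_1}{u_0}\le\frac{x_1}{x_0}\le\frac{u_1}{l_0}.
\]
If weak-ORP or ios-ORP also holds, then $l_1/f_0\le x_1/x_0\le u_1/f_0$.
\end{proposition}

\begin{proof}
No ORP-type assumption was used for \eqref{Eq:read}, so $L'\le\pi\le U'$ and $l_1\le x_1\le u_1$. Exchanging the treatment labels gives $l_0\le x_0\le u_0$. Substitute these ranges into $(x_1-x_0)/\pi$ and $x_1/x_0$. For the last claim, use $x_0=f_0$.
\end{proof}

\subsection{The improved lower bound (Proposition \ref{Prop:improved})}

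\begin{proof}
In both settings $0<s\le\pi$ and $x_0=f_0$. The middle inequality in the second row of \eqref{Eq:chain} says that $x_1\ge\pi-(p_1-f_1)$. Thus $x_1\ge m$, which gives the bound for the ratio. Since $p_1-f_1\ge0$, it also gives
\[
\frac{x_1}{\pi}\ge\max\Big\{0,\,1-\frac{p_1-f_1}{s}\Big\}=\frac{m}{s}.
\]
Together with $x_0/\pi\le f_0/s$, this is the bound for the difference. Finally, $s\ge p_0+p_1-1$ in both settings, so $m\ge l_1$.
\end{proof}

\subsection{Results under the frailty assumptions (Proposition \ref{Prop:frailty})}
\label{App:frailty}

\begin{proof}
Because $J_a\subseteq\ios(a)$, we have $x_a=\Pr(J_a\cap\ios(1-a))$. So each of $x_0$, $x_1$ and $\pi$ has the form $\Pr(C_0\cap C_1)$, where $C_a$ is an event determined by $\{T_1(a),T_2(a)\}$. By parts (ii) and (iii) of Assumption \ref{As:frailty},
\[
\Pr(C_0\cap C_1)=E_{\bX}E_{\bgamma}\big[\Pr(C_0\mid\bX,\gamma_0)\Pr(C_1\mid\bX,\gamma_1)\big].
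\]
By part (i), we may add $A=a$ to the conditioning in factor $a$. Consistency then replaces the potential times by the realized ones, which gives the stated formulas.

It remains to check that the factors are determined by the observed data. This is the standard Laplace transform argument for frailty models. Condition on $(A=a,\bX)$. By (i) and (iii), this does not change the law of $\gamma_a$, which is known by (v). Let $G_1$ and $G_2$ be the observable cumulative incidence functions of infection and of infection-free death, and let $\Lambda(v)=\int_0^v(\lambda'_{01}+\lambda'_{02})$. By (iv),
\[
1-G_1(v)-G_2(v)=E_{\gamma_a}\big[e^{-\gamma_a\Lambda(v)}\big].
\]
The right side is strictly decreasing in $\Lambda(v)$, so $\Lambda$ is identified. Given also $\gamma_a=g$, the cumulative incidence function $G_k(\cdot\mid g)$ has density $g e^{-g\Lambda}\lambda'_{0k}$, and averaging this over $\gamma_a$ gives the density of $G_k$. Therefore
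\[
G_k(v\mid g)=\int_0^v\frac{g\,e^{-g\Lambda(w)}}{E_{\gamma_a}[\gamma_a e^{-\gamma_a\Lambda(w)}]}\,dG_k(w),\qquad k=1,2,
\]
is identified. The denominator is positive and finite where $0<\Lambda<\infty$, and $G_k$ puts no mass elsewhere. The required factors are $F_{1|A=a,\bX,\gamma_a}(t)=G_1(t\mid\gamma_a)$ and $\Psi_{A=a,\bX,\gamma_a}=1-G_2(r\mid\gamma_a)$.
\end{proof}

\end{document}
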